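# Anonymous Alignment with Heterogeneous Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural target for a policy that serves several user types is their average reward. Known impossibility results suggest that learning it requires information about the annotators. We show that when the response space is large, one anonymous choice among three responses suffices. For any finite number of types with arbitrary rewards, best-of-three choice probabilities determine the average reward outside a bounded number of indifference classes. This needs no features, smoothness, separation, or genericity. It holds even though the types, and even the variance of their rewards, are not identified. Maximum likelihood then learns the optimal policy at a polynomial rate, whose exponent must depend on the number of types.

Pairwise comparisons determine the average reward only up to a step function, and the steps can survive when each annotator labels two comparisons. However, two comparisons per annotator become sufficient once the preference model has a tie option or an order effect.

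## 1 Introduction

People disagree about which responses are good, while methods such as direct preference optimization (DPO) [1] fit one reward to all of them. Shirali et al. [2] model this disagreement with *user types* and argue that a single policy should maximize the average reward across types. They prove that anonymous pairwise comparisons do not reveal this average, extending earlier results [3, 4]. They then obtain an approximate correction from *paired preferences*, meaning two comparisons labeled by one person. Their consistent loss needs a label from every type on every comparison. They close by asking what structure in data collection would restore identifiability.

The known remedies are demanding. One asks the same person the same question repeatedly [5], and another models response times [6]. Chidambaram et al. [7] propose showing three responses, but their guarantee requires rewards that are linear in known features whose values fill an open set. Results on mixture models recover the types themselves, under genericity or rank conditions [8, 9, 10].

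We keep the model of finitely many types with arbitrary rewards. We use one property of language that the impossibility results leave aside: there are far more responses than types. Our main theorem says that anonymous best-of-three choices identify the average reward, apart from a set of responses controlled by the number of types. If exact reward ties have probability zero, they identify the optimal policy. The argument cannot go through the types, because indistinguishable populations can have different types and different reward variances. We also turn the theorem into a finite-sample guarantee that tolerates populations that are only close to having finitely many types.

The third response is necessary. We construct two tie-free populations with 24 types each that have opposite average rewards and generate identical paired preferences. This failure depends on the exact symmetry of the Bradley–Terry (BT) model. With a tie option or an order effect of any size, paired preferences identify the average reward at every response.

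In summary, with finitely many types and many responses, the annotator information needed for alignment can be replaced by a change to the question that annotators answer.

## 2 Preliminaries

A policy $\pi$ maps a prompt $x$ to a distribution over a set of responses $\mathcal Y$. Given a reward $\bar r$, a reference policy $\pi_{\rm ref}$, and $\beta>0$, the objective is

$$
J(\pi)=\mathbb E_x\Big[\mathbb E_{y\sim\pi(\cdot\mid x)}\bar r(x,y)-\beta\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x)\big)\Big].
$$

Whenever we discuss policies, rewards are bounded and measurable. The optimal policy and the regret are then

$$
\pi^*\propto\pi_{\rm ref}\,e^{\bar r/\beta},\qquad \mathrm{Reg}(\pi):=J(\pi^*)-J(\pi)=\beta\,\mathbb E_x\,\mathrm{KL}(\pi\,\|\,\pi^*). \tag{1}
$$

So $\bar r$ matters only up to an additive constant for each prompt. We omit $x$ when it is fixed.

**Preference Model.** An annotator with reward $r$ who sees $y_1,\dots,y_k$ picks $y_i$ with probability proportional to $e^{r(y_i)}$. This is Luce's model, and $k=2$ is BT. A Plackett–Luce ranking of three or more responses contains such a choice for $k=3$.

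## 3 Problem Formulation

**Heterogeneous Preferences.** A *finite population* $\mathcal P$ consists of finitely many types $u$. Each has a weight $p_u>0$ and an arbitrary reward $r_u:\mathcal Y\to\mathbb R$, and the weights sum to one. Following [2], the target is $\bar r=\sum_up_ur_u$.

**Information Settings.** *Anonymous $k$-way choices* reveal

$$
P(y_1\mid y_1,\dots,y_k)=\sum_u p_u\frac{e^{r_u(y_1)}}{e^{r_u(y_1)}+\dots+e^{r_u(y_k)}}. \tag{2}
$$

Two populations *agree on $k$-way choices* if (2) coincides for all distinct $y_1,\dots,y_k$. *Paired preferences* reveal the joint distribution of one annotator's answers to any two pairwise comparisons. The two answers are independent given the type.

We compare a population $\mathcal P$ with a competing explanation $\mathcal P'$ of the same data, and write $D=\bar r-\bar r'$. Identification means that $D$ is constant.

**Ties.** An *indifference class* of $\mathcal P$ is a set $\{y:r_u(y)=z\}$, for a type $u$ of $\mathcal P$ and a real number $z$. Suppose responses are sampled independently from $\mu(\cdot\mid x)$. We call $\mathcal P$ *tie-free* if every indifference class has $\mu(\cdot\mid x)$-probability zero, for every $x$. This excludes response spaces that are large only because they contain many copies of a few responses.

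## 4 Limits of Pairwise Comparisons

### 4.1 Identification up to a Step Function

Anonymous pairwise data already restrict the average reward severely. All proofs are in Appendix B.

**Proposition 4.1.** *If two finite populations with $L$ types in total agree on 2-way choices, then $D$ takes at most $L^L+2^L$ values.*

The bound does not depend on $\mathcal Y$. In particular, if $\mathcal Y$ is connected and all rewards are continuous, then $D$ is constant. Responses to a prompt need not be connected in this way. They may split into answers and refusals, and then the step between the two groups is exactly what the policy needs to know.

### 4.2 Paired Preferences Do Not Remove the Steps

**Theorem 4.2.** *Let $\mathcal Y$ be the disjoint union of two intervals, with $\mu$ uniform. There are two tie-free populations, each with 24 types and bounded rewards, that generate the same distribution of paired preferences. Both average rewards are zero on the first interval. On the second, they equal $-\frac1{50}\log\frac{256}{27}$ and $+\frac1{50}\log\frac{256}{27}$.*

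Thus no refinement of the first-order correction in [2] is consistent for all tie-free finite BT populations.

## 5 Alignment with No Annotator Information

### 5.1 Three Responses Suffice

Our main result removes the steps without linking any two answers.

**Theorem 5.1.** *Let $k\ge3$. Suppose that finite populations $\mathcal P$ and $\mathcal P'$, with $L$ types in total, agree on $k$-way choices. Then $D$ is constant outside a union of at most*

$$
L^L+(k-1)2^L
$$

*indifference classes of $\mathcal P$.*

The theorem places no condition on $\mathcal Y$, the weights, or the rewards. If the types of $\mathcal P$ have strict preferences, it bounds the number of exceptional responses independently of $|\mathcal Y|$.

**Corollary 5.2.** *Let $\mathcal P$ be finite and tie-free, let $k\ge3$, and suppose $\pi_{\rm ref}(\cdot\mid x)\ll\mu(\cdot\mid x)$. Every finite population that generates the same distribution of anonymous $k$-way choices has the same optimal policy as $\mathcal P$, for almost every prompt.*

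The competitor may have ties and any finite number of types. Unlike the Borda count that DPO follows [2, 3], the identified policy does not depend on $\mu$.

The proof has three steps. First, we represent each response by its vector of exponentiated rewards in both populations. Outside the exceptional set, each such vector lies on an algebraic curve along which the populations continue to agree. This supplies smoothness that we never assumed.

Second, the poles of (2) must cancel along these curves. With three or more responses, two types can share a pole surface only if their denominators are proportional.

Third, this yields three partitions of the types, each into groups that have equal weight in the two populations. Every reward difference splits into three terms, each constant on the groups of one partition. The averages therefore coincide.

### 5.2 Learning the Optimal Policy

Let $\mathcal R$ be a finite class of rewards $r(x,y)\in[0,B]$. We observe $N$ independent samples. Each consists of a prompt, three responses drawn from $\mu(\cdot\mid x)$, and the choice of a fresh anonymous annotator, drawn independently of the prompt and responses.

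Maximize the likelihood (2) over weights $\hat p$ in the $K$-simplex and rewards $\hat r_1,\dots,\hat r_K\in\mathcal R$, and return

$$
\hat\pi\propto\pi_{\rm ref}\exp\Big(\frac1\beta\sum_{j=1}^K\hat p_j\hat r_j\Big). \tag{3}
$$

The likelihood is the mixture likelihood used by EM-DPO [7]. The policy (3) is the normalized weighted geometric mean of the fitted types' optimal policies.

We now allow the true population to be infinite, with rewards in $[0,B]$. Suppose there are $r^\circ_1,\dots,r^\circ_K\in\mathcal R$ and an assignment $u\mapsto j(u)$ such that

$$
\mathbb E_{u,x,\,y\sim\mu}\big|r_u(x,y)-r^\circ_{j(u)}(x,y)\big|\le\xi .
$$

Measure near-ties by

$$
\tau(\eta)=\max_j\Pr_{x,\;y,y'\sim\mu}\big(|r^\circ_j(x,y)-r^\circ_j(x,y')|\le\eta\big).
$$

**Theorem 5.3.** *Suppose $d\pi_{\rm ref}/d\mu\le\kappa$. There are $C,a,\gamma>0$, depending only on $K$ and $B$, such that with probability at least $1-\delta$, for all $\eta\in(0,1]$,*

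$$
\mathrm{Reg}(\hat\pi)\le C\kappa^2e^{2B/\beta}\Big[\xi+\eta+\Big(\tau(\eta)+\frac{\varepsilon_N}{\eta^a}\Big)^{\gamma}\Big],
\qquad
\varepsilon_N=\xi+\sqrt{\frac{\log(2N|\mathcal R|/\delta)}{N}} .
$$

If $\xi=0$ and $\tau(0)=0$, the estimator is consistent. If also $\tau(\eta)\le\Lambda\eta$, as when each reward has a bounded density, then taking $\eta=\varepsilon_N^{1/(a+1)}$ gives a polynomial rate. The bound involves neither the number of prompts or responses, nor a smallest weight, nor a distance between types.

### 5.3 What Cannot Be Improved

Theorem 5.1 does not extend from the mean to the variance, and its restrictions are needed.

**Proposition 5.4.** *In each case below, there are two populations that agree on 3-way choices over an infinite response set.*

*(a) Both are finite and tie-free, but $\mathrm{Var}_u[r_u(y)-r_u(y')]$ differs on a set of pairs of positive probability.*

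*(b) Both are finite and have only finite indifference classes, but $D$ vanishes at all responses except one.*

*(c) Both are finite and have ties, and $D$ takes two different values, each on an infinite set.*

*(d) One has a single type with strict preferences, the other is infinite, and $D$ is injective.*

Part (a) concerns the variance that [2] estimates in order to correct DPO. Best-of-three data determine the mean exactly while leaving that variance undetermined.

The dependence of the rate on $K$ is also unavoidable.

**Proposition 5.5.** *Fix $\beta>0$ and an integer $j\ge1$, and let $K=2(j+2)^2$. There are $B,\Lambda,c>0$ with the following property. For every $N$, there are two populations with at most $K$ types and a common $\mathcal Y$, $\mu=\pi_{\rm ref}$, and $\mathcal R$, satisfying $|\mathcal R|\le K$, $\xi=0$, and $\tau(\eta)\le\Lambda\eta$. Every algorithm that uses $N$ samples has expected regret at least $cN^{-1/j}$ on one of them.*

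For each $K$, the optimal rate is therefore polynomial, and its worst-case exponent is $O(K^{-1/2})$.

## 6 Exact Alignment with Minimal Annotator Information

Can pairwise data be rescued? Consider the preference model

$$
P_u(y,y')=\frac{e^{r_u(y)}}{e^{r_u(y)}+\theta\,e^{r_u(y')}}, \tag{4}
$$

where $\theta>0$ is known and shared by all annotators. For $\theta>1$, this is the probability of a strict preference when annotators may declare a tie [11]. It also models a bias for or against the response shown first [12]. Paired preferences reveal

$$
\mathbb E_u\big[P_u(y_1,y_2)\,P_u(y_3,y_4)\big]\qquad(y_1\ne y_2,\ y_3\ne y_4). \tag{5}
$$

**Theorem 6.1.** *Let $\theta\ne1$. Let $\mathcal P$ be finite, and suppose there is an infinite set $S\subseteq\mathcal Y$ on which each of its rewards is injective. Let $\mathcal P'$ be any population, finite or infinite, whose rewards are integrable over types. If the two populations agree on (5), then $D$ is constant on all of $\mathcal Y$.*

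Every tie-free finite population has such a set $S$, since an infinite sample from $\mu$ works almost surely. The conclusion has no exceptional responses and does not restrict the competitor's size. Together with Theorem 4.2, it shows that paired preferences identify the average reward of every tie-free finite population if and only if $\theta\neq1$.

## 7 Related Work

The impossibility of recovering average rewards from anonymous pairwise data appears in [2, 3, 4]. Gölz et al. [13] quantify the resulting welfare loss, and Halpern et al. [14] survey the area. For unrestricted populations, Aiyer and Shao [5] show that resolving gaps of size $\epsilon$ requires a budget of $\Theta(\log(1/\epsilon))$ repetitions of one comparison by one user. Echenique et al. [6] use response times instead.

The closest work is that of Chidambaram et al. [7], to whom the proposal of ternary feedback for heterogeneous alignment is due. They apply a theorem of Fox et al. [15] to identify the whole distribution of coefficients in a linear reward model. Their population may be infinite, but it needs known features with open support. Our population is finite, and its rewards are arbitrary.

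Without features, earlier work aims to recover the mixture. It treats two components with slates of at most three items [16, 10], generic mixtures with full rankings [9], or several comparisons per user under rank conditions [8]. By Proposition 5.4(a), recovering the mixture is impossible in the generality of Theorem 5.1.

Two of our techniques have precedents. Derivatives of choice probabilities are known to reveal average marginal utilities [15, 17], and Proposition 4.1 applies this idea on curves that need not consist of real responses. Matching complex poles is an established way to prove identifiability, for example for neural networks [18].

## 8 Discussion and Conclusion

The average reward is easier to identify than the population behind it. With finitely many types and no reward ties, three is the smallest number of responses in an anonymous Luce choice that always determines the optimal policy. When two answers can be linked, a tie option or an order effect is enough.

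These results concern information. The exceptional set may be exponentially large in the number of types under our bound, and the exponent in Theorem 5.3 is not explicit. We give no efficient algorithm for maximizing the likelihood. The estimator fits $K$ rewards, so it is compatible with the limits on single-policy losses in [2].

We leave open whether the bound in Theorem 5.1 can be made polynomial, and whether three linked comparisons suffice when $\theta=1$.

## References

[1] R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. Manning, C. Finn. Direct preference optimization. NeurIPS, 2023.

[2] A. Shirali, A. Nasr-Esfahany, A. Alomar, P. Mirtaheri, R. Abebe, A. Procaccia. Direct alignment with heterogeneous preferences. arXiv:2502.16320, 2025.

[3] A. Siththaranjan, C. Laidlaw, D. Hadfield-Menell. Distributional preference learning. ICLR, 2024.

[4] A. Procaccia, B. Schiffer, S. Zhang. Clone-robust AI alignment. ICML, 2025.

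[5] S. Aiyer, H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

[6] F. Echenique, A. Fallah, B. Huang, M. Jordan. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987, 2026.

[7] K. Chidambaram, K. Seetharaman, V. Syrgkanis. Direct preference optimization with unobserved preference heterogeneity: The necessity of ternary preferences. arXiv:2405.15065.

[8] S. Oh, D. Shah. Learning mixed multinomial logit model from ordinal data. NeurIPS, 2014.

[9] Z. Zhao, P. Piech, L. Xia. Learning mixtures of Plackett–Luce models. ICML, 2016.

[10] X. Zhang, X. Zhang, P.-L. Loh, Y. Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.

[11] P. Rao, L. Kupper. Ties in paired-comparison experiments. JASA, 1967.

[12] R. Davidson, R. Beaver. On extending the Bradley–Terry model to incorporate within-pair order effects. Biometrics, 1977.

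[13] P. Gölz, N. Haghtalab, K. Yang. Distortion of AI alignment. NeurIPS, 2025.

[14] D. Halpern, E. Micha, A. Procaccia, B. Schiffer, I. Shapira, S. Zhang. AI alignment from social choice perspectives. arXiv:2606.21550, 2026.

[15] J. Fox, K. Kim, S. Ryan, P. Bajari. The random coefficients logit model is identified. Journal of Econometrics, 2012.

[16] F. Chierichetti, R. Kumar, A. Tomkins. Learning a mixture of two multinomial logits. ICML, 2018.

[17] V. Chernozhukov, I. Fernández-Val, W. Newey. Nonseparable multinomial choice models in cross-section and panel data. Journal of Econometrics, 2019.

[18] C. Fefferman. Reconstructing a neural net from its output. Revista Matemática Iberoamericana, 1994.

[19] J. Heintz, C. Schnorr. Testing polynomials which are easy to compute. STOC, 1980.

[20] D. Mumford. *Abelian Varieties*. Oxford University Press, 1970.

[21] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publications Mathématiques de l'IHÉS, 1988.

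[22] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. Blätter der DGVFM, 1957.

[23] N. S. Cardell. Variance components structures for the extreme-value and logistic distributions. Econometric Theory, 1997.

## A Additional Statements

We use four published facts.

**(F1) Bézout inequality** [19]. A subset of $\mathbb C^n$ defined by any number of polynomials of degree at most $d\geq1$ has at most $d^n$ irreducible components.

**(F2) Connecting curves** [20, §6]. Any two distinct points of an irreducible variety $W\subseteq\mathbb C^n$ lie on an irreducible curve in $W$. Normalizing its projective closure gives a compact connected Riemann surface $X$ and meromorphic functions $f=(f_1,\dots,f_n)$ on $X$. The map $f$ passes through both points and lies in $W$ wherever it is finite.

**(F3) Łojasiewicz inequality** [21, Theorem 6.4]. Let $f,g$ be continuous subanalytic functions on a compact subanalytic set. If $g$ vanishes wherever $f$ does, then $|f|\ge c|g|^\alpha$ for some $c,\alpha>0$.

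**(F4) Finite support** [22]. Given finitely many integrable functions on a probability space, some finitely supported probability measure gives them the same expectations.

**Notation.** Given finite populations $\mathcal P,\mathcal P'$, index all their types by $[L]$. Let $c_u$ be the weight of $u$, taken positive in $\mathcal P$ and negative in $\mathcal P'$. Then $\sum_uc_u=0$ and $D=\sum_uc_ur_u$. Write $w_u(y)=e^{r_u(y)}$ and $w(y)=(w_u(y))_{u\in[L]}$. For $a^1,\dots,a^k\in\mathbb C^L$, define

$$
F(a^1,\dots,a^k)=\sum_uc_u\,a^1_u\prod_{v\ne u}(a^1_v+\dots+a^k_v).
$$

Agreement on $k$-way choices means that $F(w(y_1),\dots,w(y_k))=0$ for all distinct $y_1,\dots,y_k$.

**Lemma A.1.** *Suppose the populations agree on $k$-way choices, with $k\ge2$. There is an algebraic set $V\subseteq\mathbb C^L$ with at most $L^L$ irreducible components such that $F=0$ on $V^k$, and $w(y)\in V$ for all but at most $(k-1)2^L$ responses.*

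**Lemma A.2.** *Let $k\ge3$, and let $X_1,\dots,X_k$ be compact connected Riemann surfaces. For $v\in[L]$, let $f_{v,i}$ be meromorphic on $X_i$, and suppose $Q_v=\sum_if_{v,i}(s_i)$ is not identically zero. Suppose complex numbers $b_v$ satisfy*

$$
\sum_vb_v\,\frac{f_{v,1}(s_1)}{Q_v}\equiv0. \tag{6}
$$

*If $f_{u,1},\dots,f_{u,k}$ are all nonconstant, then $\sum_{v:\,Q_v\propto Q_u}b_v=0$.*

Here $\propto$ means equality up to a nonzero constant factor.

**Lemma A.3.** *Let $\theta>0$ with $\theta\ne1$. Let $f_1,\dots,f_L$ be nonzero meromorphic functions on a compact connected Riemann surface, and suppose*

$$
\sum_vb_v\frac{f_v(s)}{f_v(s)+\theta f_v(t)}\equiv0 .
$$

*If $f_u$ is nonconstant, then $\sum_{v:\,f_v\propto f_u}b_v=0$.*

## B Missing Proofs

### Proof of Lemma A.1

Let $\Phi(a)=(\prod_{u\in I}a_u)_{I\subseteq[L]}\in\mathbb C^{2^L}$, and write $\phi(y)=\Phi(w(y))$. Each variable has degree at most one in $F$. Hence $F$ is a multilinear form in $\Phi(a^1),\dots,\Phi(a^k)$.

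Choose $Y_1\subseteq\mathcal Y$ of size at most $2^L$ such that $\phi(Y_1)$ and $\phi(\mathcal Y)$ have the same span. Remove $Y_1$ and repeat on the remaining responses. This gives disjoint sets $Y_1,\dots,Y_{k-1}$ and a remainder $Y'$. Let $E$ be the complex span of $\phi(Y')$. Then $E$ is contained in the span of each $\phi(Y_i)$.

The multilinear form vanishes on $\phi(Y_1)\times\dots\times\phi(Y_{k-1})\times\phi(Y')$, because the responses involved are distinct. So it vanishes on $E^k$.

Set $V=\{a:\Phi(a)\in E\}$. It contains $w(Y')$, and $F=0$ on $V^k$. It is defined by polynomials of degree at most $L$, so (F1) bounds its number of components. ∎

### Proof of Lemma A.2

**Step 1: Local coordinates.** Each $f_{u,i}$ attains every complex value. Only finitely many values are attained at a critical point of $f_{u,i}$ or at a pole of some $f_{v,i}$. For each $i$, choose a value outside this finite set, so that the $k$ values sum to zero, and choose a preimage.

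Near these preimages, the functions $z_i=f_{u,i}(s_i)$ are local coordinates, and each $f_{v,i}=G_{v,i}(z_i)$ is holomorphic. Work in a small polydisc. Let $H$ be its intersection with the hyperplane $Q_u=z_1+\dots+z_k=0$. Then $H$ is connected. Let $A$ be the set of $v$ for which $Q_v$ vanishes identically on $H$.

**Step 2: Shared poles force proportionality.** Let $v\in A$. Parametrize $H$ by $z_1,\dots,z_{k-1}$ and differentiate $Q_v=0$. This gives

$$
G_{v,1}'(z_1)=G_{v,2}'(z_2)=\dots=G_{v,k}'(z_k)\quad\text{on }H.
$$

Since $k\ge3$, the coordinates $z_1$ and $z_2$ vary independently. So all these derivatives equal one constant $\alpha_v$. By the identity theorem, $f_{v,i}=\alpha_vf_{u,i}+\lambda_{v,i}$ on $X_i$, for constants $\lambda_{v,i}$.

Vanishing on $H$ gives $\sum_i\lambda_{v,i}=0$. Hence $Q_v=\alpha_vQ_u$, and $\alpha_v\ne0$ because $Q_v\not\equiv0$. The converse is immediate, so $A=\{v:Q_v\propto Q_u\}$.

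**Step 3: The residue.** Multiplying (6) by $Q_u$ gives

$$
\sum_{v\in A}b_v\Big(z_1+\frac{\lambda_{v,1}}{\alpha_v}\Big)=-Q_u\sum_{v\notin A}b_v\frac{f_{v,1}}{Q_v}.
$$

On a dense open subset of $H$, no $Q_v$ with $v\notin A$ vanishes, so the right side is zero there. The coordinate $z_1$ is nonconstant on this subset. Its coefficient $\sum_{v\in A}b_v$ must therefore be zero. ∎

### Proof of Lemma A.3

Steps 1 and 3 above did not use $k\geq3$. Apply them with $k=2$, $f_{v,1}=f_v$, and $f_{v,2}=\theta f_v$. It remains to show that $v\in A$ implies $f_v\propto f_u$.

Let $v\in A$ and $h=f_v/f_u$. On $H$, we have $f_u(s)=-\theta f_u(t)$ and $f_v(s)=-\theta f_v(t)$. So $h(s)=h(t)$ there, wherever $f_u(t)\neq0$.

Any two meromorphic functions on a compact Riemann surface are algebraically dependent. Let $R$ be an irreducible polynomial with $R(f_u,h)\equiv0$. Then $R(-\theta f_u(t),h(t))=0$ for an open set of $t$. Thus $R(-\theta\zeta,\omega)$ vanishes at infinitely many points of the irreducible plane curve $R(\zeta,\omega)=0$, and hence on all of it. That is, the curve is invariant under $(\zeta,\omega)\mapsto(-\theta\zeta,\omega)$.

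Take a point $(\zeta_0,\omega_0)$ on the curve with $\zeta_0\ne0$. Its orbit is infinite because $\theta\ne1$. So the curve contains the line $\omega=\omega_0$, and by irreducibility equals it. Therefore $h$ is constant. ∎

### Proof of Proposition 4.1

Apply Lemma A.1 with $k=2$. It suffices to show that $D(y)=D(y')$ whenever $w(y)$ and $w(y')$ are distinct points of one component of $V$. Join them by a curve $f$ as in (F2). No $f_u$ is identically zero, and $F=0$ on $V^2$ gives

$$
\sum_uc_u\frac{f_u(s)}{f_u(s)+f_u(t)}\equiv0 .
$$

Differentiating in $s$ at $s=t$ gives $\sum_uc_u\,df_u/f_u=0$. The $c_u$ are real, so $\sum_uc_u\log|f_u|$ is locally constant away from the finitely many zeros and poles. The complement of these points is connected, so the function is constant. Its values include $D(y)$ and $D(y')$. ∎

### Proof of Theorem 4.2

Take two copies of $[1/4,3/4]$, with coordinates $s$ and $t$. For integers $1\le a<b\le4$, put $d=b-a$ and $Q=ab-a(s+t)+st$. Define four positive functions $w$ and their coefficients:

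| $w(s)$ | $w(t)$ | $\dfrac{w(t)}{w(s)+w(t)}$ | coefficient |
|---|---|---|---|
| $a-s$ | $ad/(a-t)$ | $ad/Q$ | $b$ |
| $b-s$ | $td/(a-t)$ | $td/Q$ | $-a$ |
| $(a-s)/s$ | $d/(b-t)$ | $sd/Q$ | $-a$ |
| $(b-s)/s$ | $td/\big(a(b-t)\big)$ | $std/(bQ)$ | $b$ |

Weighted by the coefficients, the third column sums to $d(ab-at-as+st)/Q=d$. The coefficients sum to $2d$. Hence

$$
\sum\text{coefficient}\cdot\Big(\frac{w(t)}{w(s)+w(t)}-\frac12\Big)=0. \tag{7}
$$

Multiply the four coefficients for $(a,b)$ by the entry $m_{ab}$ of

$$
m=\begin{pmatrix}0&1&-2&1\\-1&0&3&-2\\2&-3&0&1\\-1&2&-1&0\end{pmatrix}.
$$

This matrix is antisymmetric, and $\sum_bm_{ab}=\sum_bb\,m_{ab}=0$ for every $a$. We obtain 24 functions $w_u$ with coefficients $c_u$, where

$$
\sum_u|c_u|=\sum_{a<b}2(a+b)|m_{ab}|=100.
$$

Give type $u$ the weight $|c_u|/100$ and the reward $\operatorname{sign}(c_u)\log w_u$. Each reward is bounded and strictly monotone on each interval, so the population is tie-free.

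Let $\sigma$ be the sigmoid. Since $\sigma-\frac12$ is odd,

$$
P(y\mid y,y')-\frac12=\frac1{100}\sum_uc_u\Big(\frac{w_u(y)}{w_u(y)+w_u(y')}-\frac12\Big),
\qquad
\bar r=\frac1{100}\sum_uc_u\log w_u .
$$

By (7), every comparison across the two intervals has probability $\frac12$.

Now write $\varphi_a(z)=\log(a-z)$ and $\psi_a(z)=\log((a-z)/z)$. On the first interval, the four functions $\log w$ are $\varphi_a,\varphi_b,\psi_a,\psi_b$. On the second, they are

$$
-\varphi_a+\log(ad),\qquad-\psi_a+\log d,\qquad-\varphi_b+\log d,\qquad-\psi_b+\log(d/a).
$$

On either interval, the types that use $\varphi_a$ have total coefficient $\sum_bb\,m_{ab}=0$. Those that use $\psi_a$ have total coefficient $-a\sum_bm_{ab}=0$. So comparisons within an interval also have probability $\frac12$.

The same cancellation gives $\bar r=0$ on the first interval. On the second, only the constants remain:

$$
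\bar r=\frac1{100}\sum_{a<b}m_{ab}\,2d\log d=\frac{3\log3-8\log2}{50}.
$$

Obtain the second population by negating every reward. The joint distribution of two answers is determined by the first moments and the product moment of the centered probabilities $\sigma(r_u(y)-r_u(y'))-\frac12$. The first moments vanish in both populations. Negation leaves the product moments unchanged. ∎

### Proof of Theorem 5.1

**Step 1: Curves through the responses.** Take $V$ from Lemma A.1. Call a component *flat* if the coordinate of some type of $\mathcal P$ is constant on it. The responses that map into one flat component lie in one indifference class of $\mathcal P$.

Discard such a class for each flat component. For each $y$ with $w(y)\notin V$, also discard one indifference class of $\mathcal P$ that contains $y$. In total, we discard at most $L^L+(k-1)2^L$ classes.

Let $y,y'$ be remaining responses. We show that $D(y)=D(y')$.

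The point $w(y)$ lies in a component $W$ that is not flat. An irreducible variety is not a finite union of proper closed subsets. So some point of $W$ differs from $w(y)$ in the coordinate of every type of $\mathcal P$. Join the two points by (F2). We obtain a surface $X$, meromorphic functions $f_u$, and a point $o\in X$ such that $f(o)=w(y)$ and $f_u$ is nonconstant for every type of $\mathcal P$. Likewise, obtain $X'$, $g_u$, and $o'$ with $g(o')=w(y')$.

Since $F=0$ on $V^k$, identity (6) holds with $b_v=c_v$ whenever each of the $k$ slots is filled by $(X,f)$ or $(X',g)$. No denominator is identically zero, because all are positive at the base points.

**Step 2: Three balanced partitions.** Call a partition of $[L]$ *balanced* if $c_u$ sums to zero on each part. If a quantity $q_u$ is constant on each part of a balanced partition, then $\sum_uc_uq_u=0$.

First fill all slots with $X$. Then $Q_v\propto Q_u$ exactly when $f_v\propto f_u$, as one sees by setting all $s_i$ equal. By Lemma A.2, $c_u$ sums to zero on each proportionality class of nonconstant functions $f_u$.

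Because $\sum_uc_u=0$, the types with constant $f_u$ also have total coefficient zero. They all belong to $\mathcal P'$, so their coefficients are negative. Hence there are no such types. Thus every $f_u$ is nonconstant, and proportionality of the $f_u$ defines a balanced partition $\Pi_1$.

In the same way, every $g_u$ is nonconstant, and proportionality of the $g_u$ defines a balanced partition $\Pi_3$.

Now fill the last slot with $X'$ and the others with $X$, so that

$$
Q_u=f_u(s_1)+\dots+f_u(s_{k-1})+g_u(s_k).
$$

Lemma A.2 applies to every $u$. So proportionality of these $Q_u$ defines a balanced partition $\Pi_2$.

**Step 3: Splitting the reward difference.** Choose $s\in X$ and $t\in X'$ such that all the numbers

$$
A_u=|f_u(s)-f_u(o)|,\qquad A'_u=|g_u(t)-g_u(o')|
$$

are finite and nonzero. This excludes only finitely many points. Then

$$
r_u(y)-r_u(y')=\log\frac{f_u(o)}{A_u}+\log\frac{A_u}{A'_u}+\log\frac{A'_u}{g_u(o')}. \tag{8}
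$$

If $f_v=\alpha f_u$, then $\alpha>0$ by evaluation at $o$, and $A_v=\alpha A_u$. So the first term of (8) is constant on each part of $\Pi_1$. Likewise, the third is constant on each part of $\Pi_3$.

Suppose $u$ and $v$ lie in one part of $\Pi_2$, with $Q_v=\alpha Q_u$. Varying only the first slot gives $A_v=|\alpha|A_u$. Varying only the last gives $A'_v=|\alpha|A'_u$. So the second term is constant on each part of $\Pi_2$.

Multiply (8) by $c_u$ and sum over $u$. All three sums vanish, so $D(y)=D(y')$. ∎

### Proof of Corollary 5.2

For almost every prompt, the choice probabilities agree for $\mu^k$-almost every slate. Fix such a prompt. Let $Z\subseteq\mathbb R^L$ be the support of the distribution of $(r_u(y))_{u\in[L]}$ under $y\sim\mu$.

The difference of the choice probabilities is a continuous function of $k$ reward vectors. It vanishes almost surely, so it vanishes on $Z^k$. Apply Theorem 5.1 with response set $Z$ and the coordinate functions as rewards. The exceptional classes have probability zero because $\mathcal P$ is tie-free. So $D$ is constant $\mu$-almost surely, and hence $\pi_{\rm ref}$-almost surely. Now use (1). ∎

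### Proof of Theorem 5.3

Constants below depend only on $K$ and $B$. Let $\mathcal P^\circ$ have rewards $r_j^\circ$ and weights $\Pr(j(u)=j)$. Write $P^*$, $P^\circ$, and $\hat P$ for the true, approximating, and fitted choice distributions on a random slate.

**Step 1: Prediction.** All choice probabilities are at least $b=e^{-B}/3$. The softmax map is 1-Lipschitz in $\ell_1$. Therefore

$$
\mathbb E\|P^*-P^\circ\|_1\le3\xi,\qquad\mathbb E\,\mathrm{KL}(P^*\|P^\circ)\le3\xi/b .
$$

The weight vectors with entries in $\frac1N\mathbb Z$ form a $K/N$-net of the simplex in $\ell_1$, of size at most $(N+1)^K$. Rounding to this net changes a log-likelihood by at most $K/(bN)$.

Apply Hoeffding's inequality and a union bound over the net and $\mathcal R^K$. With probability at least $1-\delta$, every average log-likelihood is within $C\sqrt{\log(2N|\mathcal R|/\delta)/N}$ of its expectation. Comparing the maximizer with $\mathcal P^\circ$ gives $\mathbb E\,\mathrm{KL}(P^*\|\hat P)\le C\varepsilon_N$. Pinsker's inequality and the triangle inequality then give

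$$
\mathbb E\|\hat P-P^\circ\|_1^2\le C\varepsilon_N. \tag{9}
$$

We condition on the training data from now on.

**Step 2: Stability on a fixed number of responses.** Let $M=(2K)^{2K}+2^{2K+1}$ and $n=2(M+1)$. Consider all pairs of $K$-type populations on the response set $[n]$, with rewards in $[0,B]$ and zero weights allowed. Their parameters form a compact polytope. Define three functions on it:

- $\mathrm{err}$ is the sum, over ordered triples of distinct responses, of the squared difference between the two populations' probabilities (2).
- $\mathrm{gap}=\min_u\min_{i\ne i'}|r_u(i)-r_u(i')|$, where $u$ ranges over the first population.
- $\mathrm{dev}=\min_{1\le i\le M+1}|D(2i-1)-D(2i)|$.

These functions are continuous and subanalytic.

Suppose $\mathrm{err}=0$ and $\mathrm{gap}>0$. Drop the types of weight zero. By Theorem 5.1, $D$ is constant outside at most $M$ responses. One of the $M+1$ disjoint pairs avoids them, so $\mathrm{dev}=0$. Thus $\mathrm{gap}\cdot\mathrm{dev}$ vanishes wherever $\mathrm{err}$ does, and (F3) gives

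$$
\mathrm{err}\ge c\,(\mathrm{gap}\cdot\mathrm{dev})^\alpha. \tag{10}
$$

**Step 3: Averaging.** Draw a prompt $x$ and $n$ independent responses from $\mu(\cdot\mid x)$. Apply (10) to the rewards that $\mathcal P^\circ$ and the fitted population give these responses. Let $D$ be the difference of their average rewards, and set

$$
q(x)=\Pr_{y,y'\sim\mu}\big(|D(y)-D(y')|>\eta\mid x\big).
$$

The $M+1$ pairs are independent given $x$. By Jensen's inequality, (10), Markov's inequality, and (9),

$$
(\mathbb E\,q)^{M+1}\le\Pr(\mathrm{dev}>\eta)
\le\Pr(\mathrm{gap}\le\eta)+\Pr(\mathrm{err}\ge c\eta^{2\alpha})
\le Kn^2\tau(\eta)+\frac{C\varepsilon_N}{\eta^{2\alpha}} .
$$

Since $|D(y)-D(y')|\le2B$, setting $a=2\alpha$ and $\gamma=1/(M+1)$ gives

$$
\mathbb E|D(y)-D(y')|\le\eta+C\big(\tau(\eta)+\varepsilon_N\eta^{-a}\big)^\gamma. \tag{11}
$$

**Step 4: Regret.** Let $D^*$ be the fitted average reward minus the true one. It satisfies (11) with an extra $2\xi$ on the right. By (1),

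$$
\mathrm{Reg}(\hat\pi)\le\beta\,\mathbb E_x\big[\mathrm{KL}(\hat\pi\|\pi^*)+\mathrm{KL}(\pi^*\|\hat\pi)\big]
=\mathbb E_x\,\mathbb E_{y\sim\hat\pi,\,y'\sim\pi^*}\big[D^*(y)-D^*(y')\big].
$$

Both policies have density at most $\kappa e^{B/\beta}$ with respect to $\mu$. The claim follows. ∎

### Proof of Proposition 5.4

For $v\in\mathbb R^2$, write $\nabla_v\varphi(z)=\varphi(z+v)-\varphi(z)$. These operators commute. A product of them, evaluated at a point, is a finitely supported signed measure of total mass zero. If this measure is nonzero, its normalized positive and negative parts are two finite populations. They give equal averages to every function that the product annihilates.

**(a)** Take two copies of $[1,2]$, with coordinates $s$ and $t$ and uniform $\mu$. Type $(a,b)$ has exponentiated rewards $s+a$ and $t+b$. For small $h>0$, use

$$
T=\nabla_{(h,0)}\nabla_{(0,h)}\nabla_{(h,-2h)}^2\nabla_{(-2h,h)}^2\quad\text{at }(0,0).
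$$

On a slate inside one interval, the probabilities depend on only one of $a,b$. So one of the first two factors annihilates them. On a slate $(s,s',t)$, the denominator $s+s'+t+2a+b$ is constant along $(h,-2h)$, and the numerators are affine. So the third factor annihilates the probabilities. The fourth factor handles slates $(s,t,t')$. Thus the two populations agree, and both are tie-free.

Let $\Delta=\log(s+a)-\log(t+b)$. Then $T\Delta=0$. At $s=t=1$,

$$
T\Delta^2=h^6(\partial_a-2\partial_b)^2(\partial_b-2\partial_a)^2\frac{-2}{(1+a)(1+b)}\bigg|_{a=b=0}+O(h^7)=-168h^6+O(h^7).
$$

For small $h$, the variances therefore differ on a neighborhood of $(s,t)=(1,1)$.

**(b)** Use the construction in the proof of Proposition 5.5 below, with $j=1$ and $\epsilon=0$. The second interval becomes one response, and the choice probabilities agree exactly. The difference $D$ is nonzero only at that response.

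**(c)** Take two infinite blocks of responses. Type $z\in\mathbb R$ has reward $0$ on the first block and $z$ on the second. The choice probabilities are determined by the averages of $(1+2e^z)^{-1}$ and $(1+2e^{-z})^{-1}$. The unbounded function $z$ is not in the span of these two functions and $1$. So some finitely supported signed measure annihilates those three functions but not $z$. Take its normalized positive and negative parts.

**(d)** We use a known decomposition of Gumbel noise [23]. Let $\mathcal Y$ be countably infinite, and let the single type have an injective reward $r$. Let $S_y$ be independent positive variables with $\mathbb Ee^{-\lambda S_y}=e^{-\sqrt\lambda}$. Their logarithms are integrable. If $G_y$ is an independent standard Gumbel variable, then

$$
\Pr(\log S_y+G_y\le z)=\mathbb E\exp(-S_ye^{-z})=\exp(-e^{-z/2}).
$$

So $\log S_y+G_y$ is distributed as $2G_y$.

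A Luce choice maximizes reward plus independent standard Gumbel noise. Hence the population with random rewards $2r(y)+\log S_y$ has the same choice probabilities as the single type. Its average reward is $2r$ plus a constant, so $D$ is injective. ∎

### Proof of Proposition 5.5

Use one prompt. Let $\mathcal Y$ be the disjoint union of $Y_1=[1,2]$ and $Y_2=[1,1+\epsilon]$, where $\epsilon\le1$. Let $\mu=\pi_{\rm ref}$ be normalized Lebesgue measure. Type $(a,\lambda)$ has exponentiated reward $s+a$ on $Y_1$ and $\lambda t$ on $Y_2$. Obtain two populations from

$$
T=\nabla_{(0,1)}\nabla_{(1,-2)}^{\,j+1}\nabla_{(2,-1)}^{\,j+1}\quad\text{at }(0,\,3j+4).
$$

The support has at most $2(j+2)^2$ points, all with $0\le a\le3j+3$ and $1\le\lambda\le3j+5$. Let $\mathcal R$ consist of their rewards. These lie in $[0,\log(6j+10)]$, and their derivatives on each interval are bounded below independently of $\epsilon$. So $\tau(\eta)\le\Lambda\eta$. Constants below depend only on $j$ and $\beta$.

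**The data are close.** On a slate inside one interval, the probabilities do not depend on $\lambda$, so $T$ annihilates them.

On a slate $(s,s',t)$, the denominator is $s+s'+2a+\lambda t$. Its slope along $(1,-2)$ is $2-2t=O(\epsilon)$. The numerators are affine, and the denominator is at least one on the convex hull of the support. So the derivative of order $j+1$ of each probability in this direction is $O(\epsilon^j)$, and the same holds for the difference of order $j+1$. Slates $(s,t,t')$ are handled along $(2,-1)$, where the slope is $2-t-t'=O(\epsilon)$.

All choice probabilities therefore differ by $O(\epsilon^j)$. They are bounded below, so the KL divergence per sample is $O(\epsilon^{2j})$. Take $\epsilon=c_0N^{-1/(2j)}$ with $c_0$ small. The distributions of $N$ samples are then within total variation distance $\frac12$.

**The optimal policies are far apart.** On $Y_1$, we have $D=0$ because rewards do not depend on $\lambda$. On $Y_2$, $D$ is a fixed positive multiple of $T\log\lambda$, independent of $\epsilon$. This is an iterated difference of $\log$ with $2j+3$ nonzero steps. It is nonzero, because the derivative of $\log$ of that order has constant sign.

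Under the two optimal policies $\pi_1^*$ and $\pi_2^*$, the odds of $Y_2$ are thus of order $\epsilon$ and differ by a fixed factor other than one. So $\mathrm{TV}(\pi^*_1,\pi^*_2)\ge c_1\epsilon$. By (1) and Pinsker's inequality, every policy $\pi$ satisfies

$$
\mathrm{Reg}_1(\pi)+\mathrm{Reg}_2(\pi)\ge\beta\,\mathrm{TV}(\pi_1^*,\pi_2^*)^2\ge\beta c_1^2\epsilon^2 .
$$

The two sample distributions overlap in mass at least $\frac12$. Hence, for any algorithm, the two expected regrets sum to at least $\beta c_1^2\epsilon^2/2$. One of them is at least $cN^{-1/j}$. ∎
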